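\documentclass[10pt,final,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Set}[1]{\mathcal{#1}}
\newcommand{\RV}[1]{\mathrm{#1}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\FD}{\mathrm{FD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Gaussian Half-Duplex Relay Networks With Node-Specific Resources:
Capacity To Within A Constant Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A half-duplex relay transmits and listens on orthogonal resources. The usual
model also assumes that all relays share the same resources, for instance time
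slots. In this paper we let every relay use its own orthonormal basis of the
signal space, fixed in advance. For Gaussian networks with one source, one
destination, constant frequency-flat gains and arbitrary topology, we determine
the resulting capacity to within $\log_2 3$ bits per antenna. Independently
drawn subspaces attain this approximation, so that one duty cycle per relay
replaces the joint schedule. For single-antenna relays the duty cycles can be
found in polynomial time, and we give the degrees of freedom in closed form.
Furthermore, a protocol with frames of two channel uses retains half of the
full-duplex capacity, less $1.27$ bits per antenna. Finally, we show that the
capacity is at most twice the usual half-duplex capacity plus $5$ bits per
antenna, and that multi-antenna networks approach the factor two at high SNR.
Three single-antenna relays already give a gain which grows without bound with
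the SNR.
\end{abstract}

\section{Introduction}
A radio can hardly hear a distant node through its own transmission. Relays are
therefore operated under an \emph{orthogonality constraint}: a resource serves
for sending or for listening, but not for both. Rost and Fettweis \cite{RF}
derived decode-and-forward and compress-and-forward rates for $N$ relays under
this constraint. They used the random schedules of \cite{Kramer}, and they gave
a mixed protocol for two relays which transmit in turns. Two questions stand
behind such protocols. Which rate does the orthogonality constraint permit in a
large network, and how should the resources be divided?

The established answer is based on \emph{schedules}, i.\,e., distributions on
the $2^N$ joint listen/transmit states. The corresponding cut-set bound
\cite{KSA} is achievable in Gaussian networks to within a gap which does not
depend on the channel gains \cite{ADT,OD}. Noisy network coding \cite{NNC} gives
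a gap of $1.96$ bits per node for single-antenna nodes \cite{CTKS}. Some
approximately optimal schedule has at most $N+1$ active states \cite{CTK}, but
the linear program which selects them has $2^N$ variables. Reductions to
polynomial size are known for special topologies \cite{EPSA}.

All of these works make a second assumption, namely that a resource means the
same thing at every node. The projections onto the transmit spaces of different
relays then commute. Orthogonality does not demand this. Within two channel
uses, one relay may separate its signals in time while another one separates
them in frequency, and the two projections do not commute. We show that the
second assumption can cost up to half of the capacity. Without it, the joint
schedule disappears from the problem, because independent random subspaces are
nearly optimal for all cuts of the network at once.

Related effects are known in other settings. Generic signal subspaces can beat
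orthogonal access in interference networks \cite{Jafar}, and large propagation
delays can raise the throughput of half-duplex nodes \cite{CMS}. Independent
random on-off patterns were proposed in \cite{GZ}; they use common time slots
and are thus schedules in the above sense. We are not aware of earlier capacity
results for relays with node-specific resources. Our model is stated in signal
space, and we do not address the design of a front end which separates two
general subspaces.

Section \ref{sec:model} defines the model, which is a Gaussian unicast network
with constant, frequency-flat gains. Section \ref{sec:random} gives the main
result: a random-subspace protocol and a converse which together determine the
capacity to within $\log 3$ bits per antenna. Section \ref{sec:alt} extends the
alternation of two relays to $N$ relays. This protocol retains half of the
full-duplex capacity up to a constant, and with single-antenna relays it attains
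the optimal degrees of freedom. Section \ref{sec:compare} shows that the gain
over common resources is at most a factor two, up to a constant, and that this
factor is sharp for multi-antenna relays.

\section{Network model, notation and definitions}\label{sec:model}
Non-italic uppercase letters denote signals and states, $[i;j]$ is the set of
integers from $i$ to $j$, and $A^*$ is the conjugate transpose of $A$.
Logarithms are binary, $\mathrm{H}(\cdot)$ is the entropy and $h$ is the binary
entropy function.

The network has a source $s=0$, relays $\Set{R}=[1;N]$ with $N\geq1$, and a
destination $d=N+1$. Node $l$ has $a_l$ antennas. We write $a=\sum_l a_l$ and
$a_{\Set{R}}=\sum_{l\in\Set{R}}a_l$. Channel uses are grouped into frames of
length $n$. In each frame the signal arriving at node $j$ is
\begin{equation*}
  \RV{Y}_j=\sum_{i\neq j}(H_{ji}\otimes I_n)\RV{X}_i+\RV{Z}_j,
  \qquad \RV{X}_i\in\CC^{a_i}\otimes\CC^n .
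\end{equation*}
The gains $H_{ji}$ are arbitrary, constant and known. All noise samples are
independent and $\Set{CN}(0,1)$. The source does not listen and the destination
does not transmit.

\begin{definition}\label{def:code}
A code of rate $R$ with $B$ frames of length $n$ consists of
\begin{itemize}
\item a uniform message in $[1;2^{nBR}]$, a source encoder and a decoder at $d$,
\item for each relay and each frame, an orthonormal basis of $\CC^n$, whose
  elements are the \emph{resources} of that relay,
\item for each relay $l$ and each frame, a function which maps the observations
  of earlier frames to a state vector $\RV{M}_l\in\{L,T\}^n$ and an input
  $\RV{X}_l\in\CC^{a_l}\otimes\Set{T}_l$, where the \emph{transmit space}
  $\Set{T}_l$ is spanned by the resources in state $T$.
\end{itemize}
Relay $l$ observes only the projection $\RV{Y}'_l$ of $\RV{Y}_l$ onto
$\CC^{a_l}\otimes\Set{T}_l^\perp$, and $\RV{Y}'_d=\RV{Y}_d$. The expected total
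energy of node $l$ is at most $a_lnB$.
\end{definition}

\begin{definition}
The capacity $C$ is the supremum of the rates for which, for some $n$, the error
probability can be made to vanish as $B\to\infty$. The capacity with
\emph{common resources}, $C_\com$, is obtained if in each frame all relays must
use the same basis. $C_\FD$ is the capacity with full-duplex relays.
\end{definition}

A common change of basis commutes with the channel. Hence $C_\com$ is the usual
half-duplex capacity, with random and adaptive schedules allowed and with all
antennas of a relay in the same state. In Definition \ref{def:code} the states
may depend on the data, but the bases may not. Otherwise a single-antenna relay
could declare its current signal to be a resource and listen on the other $n-1$.

A \emph{cut} is a set $\Omega$ of nodes with $s\in\Omega$ and $d\notin\Omega$.
The matrix of the gains from a set $\Set{A}$ to a set $\Set{B}$ is
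$H_{\Set{A}\to\Set{B}}$, and $H_\Omega=H_{\Omega\to\Omega^c}$. Let
$\Set{T}=(\Set{T}_l)_{l\in[0;N+1]}$ be subspaces of $\CC^n$, where
$\Set{T}_s=\CC^n$ and $\Set{T}_d=\{0\}$ unless stated otherwise. Let $V_l$ and
$Q_l$ have orthonormal columns spanning $\Set{T}_l$ and $\Set{T}_l^\perp$. The
channel across $\Omega$ and the value of the cut are
\begin{align*}
  H_\Omega(\Set{T})&=\Bigl(\bigoplus_{j\notin\Omega}I_{a_j}\otimes Q_j\Bigr)^*
  (H_\Omega\otimes I_n)\Bigl(\bigoplus_{i\in\Omega}I_{a_i}\otimes V_i\Bigr),\\
  \varphi_\Omega(\Set{T})&=\log\det\bigl(I+H_\Omega(\Set{T})^*H_\Omega(\Set{T})\bigr).
\end{align*}
For $n=1$ the subspaces are described by the set $\Set{S}\subseteq\Set{R}$ of
transmitting relays, and we write $f_\Omega(\Set{S})$ for the value. The
full-duplex value of the cut is $f_\Omega(\Omega\cap\Set{R})$. The usual
approximation of $C_\com$ is
\begin{equation}\label{eq:gammacom}
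  \Gamma_\com=\max_\mu\min_\Omega\E_\mu f_\Omega(\Set{S}),
\end{equation}
where the schedule $\mu$ is a distribution on the subsets of $\Set{R}$.

Transmitters and receivers can be treated alike. With the antennas of $\Omega$
listed first, define the $a\times a$ matrix
\begin{equation*}
  A_\Omega=\begin{pmatrix}I+H_\Omega^*H_\Omega&H_\Omega^*\\H_\Omega&I\end{pmatrix},
\end{equation*}
which is positive definite. For any positive definite $a\times a$ matrix $A$ let
\begin{equation*}
  \Delta(A,\Set{T})=\det\bigl(V^*(A\otimes I_n)V\bigr),
  \qquad V=\bigoplus_{l=0}^{N+1}I_{a_l}\otimes V_l .
\end{equation*}
Taking the Schur complement of the lower right block and using
$I-V_jV_j^*=Q_jQ_j^*$ gives, for all subspaces,
\begin{equation}\label{eq:schur}
  \varphi_\Omega(\Set{T})=\log\Delta(A_\Omega,\Set{T}).
\end{equation}

Our general protocols use noisy network coding, a form of compress-and-forward.
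By \cite[Theorem 1]{NNC}, with inputs which are independent given a time-sharing
variable $\RV{U}$, it achieves per frame every rate below
\begin{equation*}
  \min_\Omega\Bigl\{
  \I(\RV{X}_\Omega;\hat{\RV{Y}}_{\Omega^c},\RV{Y}_d|\RV{X}_{\Omega^c},\RV{U})
  -\I(\RV{Y}'_\Omega;\hat{\RV{Y}}_\Omega|\RV{X}_{[0;N]},
  \hat{\RV{Y}}_{\Omega^c},\RV{Y}_d,\RV{U})\Bigr\}.
\end{equation*}
Let $\RV{U}$ select $\Set{T}$ from a finite list. Take white Gaussian inputs of
unit variance on the transmit spaces, and let $\hat{\RV{Y}}_l$ be $\RV{Y}'_l$
plus white Gaussian noise of unit variance. The first term is at least
$\E\varphi_\Omega$ less one bit for each listening dimension in $\Omega^c$. The
second term is one bit for each listening dimension in $\Omega$. Therefore
\begin{equation}\label{eq:nnc}
  C\geq\frac1n\min_\Omega\E\,\varphi_\Omega(\Set{T})-\sum_l a_l(1-\tau_l),
  \qquad \tau_l=\frac1n\E\dim\Set{T}_l .
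\end{equation}
We call $\tau_l$ the \emph{duty cycle} of node $l$. The case $n=1$ also gives
$C_\com\geq\Gamma_\com-a$.

\section{A random-subspace protocol}\label{sec:random}
\subsection{The protocol and the capacity approximation}
In the first protocol every relay $l$ is assigned a duty cycle $\tau_l$. It
draws one subspace $\Set{T}_l$ of dimension $n\tau_l$ from the unitarily
invariant distribution, independently of all other relays. It keeps this
subspace in all frames and applies noisy network coding. The frame length $n$ is
large and may depend on the gains.

To describe the rate, let $A$ be positive definite, let $\tau\in[0,1]^{N+2}$,
and put
\begin{equation}\label{eq:G}
  G(A,\tau)=\inf_D\Bigl\{\log\det(I+DA)-\sum_{l=0}^{N+1}\tau_l\log\det D_l\Bigr\}.
\end{equation}
The infimum is over all $D=\diag(D_0,\dots,D_{N+1})$ with positive definite
blocks of sizes $a_l\times a_l$.

\begin{theorem}\label{thm:main}
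For every network of Section \ref{sec:model},
\begin{equation*}
  |C-\Gamma|\leq a\log 3,\qquad\text{where}\quad
  \Gamma=\max_{\tau:\ \tau_s=1,\ \tau_d=0}\ \min_\Omega\ G(A_\Omega,\tau).
\end{equation*}
The random-subspace protocol achieves every rate below $\Gamma-a\log3$.
\end{theorem}

We first note some properties of $G$. Let $\lambda$ be the least eigenvalue of
$A$. The objective in \eqref{eq:G} is at least the sum of
$\log(1+\lambda x)-\tau_l\log x$ over all $l$ and all eigenvalues $x$ of $D_l$.
Each term is at least $\tau_l\log\lambda$, so $G$ is finite. If $0<\tau_l<1$, the
term tends to infinity as $x\to0$ or $x\to\infty$. The infimum is thus attained
for $\tau$ in the open cube. As an infimum of affine functions, $G(A,\cdot)$ is
concave and upper semicontinuous. Being finite on a polytope, it is continuous
there \cite[Theorem 10.2]{Rock}.

\subsection{Arbitrary and random subspaces}
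The proof rests on two lemmas. The first bounds the value of a cut for all
subspaces of given dimensions. The second shows that random subspaces, which do
not depend on $A$, miss this bound by at most one bit per antenna and channel
use.

\begin{lemma}\label{lem:upper}
If $\dim\Set{T}_l=n\tau_l$ for all $l\in[0;N+1]$, then
$\log\Delta(A,\Set{T})\leq nG(A,\tau)$.
\end{lemma}
\begin{proof}
Put $k_l=n\tau_l$ and $A'=D^{1/2}AD^{1/2}$. Since
$(D^{1/2}\otimes I_n)V=V\bigoplus_l(D_l^{1/2}\otimes I_{k_l})$,
\begin{equation}\label{eq:scale}
  \Delta(A',\Set{T})=\Delta(A,\Set{T})\prod_l(\det D_l)^{k_l}.
\end{equation}
All eigenvalues of $I+A'$ are at least one, so eigenvalue interlacing gives
$\Delta(A',\Set{T})\leq\Delta(I+A',\Set{T})\leq\det(I+A')^n=\det(I+DA)^n$.
Take logarithms and the infimum over $D$.
\end{proof}

\begin{lemma}\label{lem:random}
Let $\tau\in(0,1)^{N+2}$ be rational, and let $n\to\infty$ through values for
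which all $k_l=n\tau_l$ are integers. Let $\Set{T}_0,\dots,\Set{T}_{N+1}$ be
independent, unitarily invariant random subspaces of dimensions $k_l$. Then, in
probability,
\begin{equation*}
  \frac1n\log\Delta(A,\Set{T})\to G(A,\tau)-\sum_l a_lh(\tau_l).
\end{equation*}
\end{lemma}

The quantity $2^G$ is a capacity of the kind used in operator scaling
\cite{Gurvits}. Mai and Speicher \cite{MS} proved an analogous determinant
formula for matrix-valued semicircular elements. The group integral below is a
relative of the color-flavor transformation \cite{Zirn}, and its growth rate is
an instance of the asymptotics studied by Franks and Walter \cite{FW}. We give a
direct argument.

\begin{proof}
\emph{Step 1: the mean of $\Delta$.}
Let $\Lambda(\cdot)$ denote the exterior algebra of a space, and also the map
which a matrix induces on it. Recall that $\Lambda$ is multiplicative and that
$\tr\Lambda(K)=\det(I+K)$. The wedge product identifies
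$\bigotimes_l\Lambda(\CC^{a_l}\otimes\CC^n)$ isometrically with
$\Lambda(\CC^a\otimes\CC^n)$, and it respects block-diagonal maps. Let
$\omega_l$ be the wedge product of the columns of $I_{a_l}\otimes V_l$, and let
$\omega=\bigotimes_l\omega_l$. Then
$\Delta(A,\Set{T})=\omega^*\Lambda(A\otimes I_n)\omega$.

The unit vector $\omega_l$ lies in the space
\begin{equation*}
  \Set{W}_l=\bigl\{v:\ \Lambda(g_l\otimes I_n)v=(\det g_l)^{k_l}v
  \text{ for all }g_l\in\mathbb{U}(a_l)\bigr\}.
\end{equation*}
Skew Howe duality \cite{Howe} states that, under
$\mathbb{U}(a_l)\times\mathbb{U}(n)$,
\begin{equation*}
  \Lambda(\CC^{a_l}\otimes\CC^n)=\bigoplus_\nu S_\nu(\CC^{a_l})\otimes S_{\nu'}(\CC^n).
\end{equation*}
Here $\nu$ runs once through the Young diagrams with at most $a_l$ rows and $n$
columns, $\nu'$ is the transpose, and $S_\nu$ is the irreducible representation
of highest weight $\nu$. Only $\nu=(k_l,\dots,k_l)$ gives the character
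$\det^{k_l}$, so $\Set{W}_l$ is irreducible under $\mathbb{U}(n)$. By Schur's
lemma $\E\,\omega_l\omega_l^*=\Pi_l/\tr\Pi_l$, where $\Pi_l$ is the orthogonal
projection onto $\Set{W}_l$. Moreover,
\begin{equation*}
  \bigotimes_l\Pi_l=\int\Lambda(g\otimes I_n)\prod_l(\det g_l)^{-k_l}\,dg ,
\end{equation*}
where $g=\diag(g_0,\dots,g_{N+1})$ has the Haar distribution on
$\prod_l\mathbb{U}(a_l)$. By independence of the subspaces,
\begin{equation}\label{eq:mean}
  \E\,\Delta(A,\Set{T})=\frac{J_n(A)}{J_n(I)},\qquad
  J_n(A)=\int\det(I+gA)^n\prod_l(\det g_l)^{-k_l}\,dg .
\end{equation}

\emph{Step 2: $\frac1n\log J_n(A)\to G(A,\tau)$.}
Replacing $A$ by $D^{1/2}AD^{1/2}$ adds $\sum_l\tau_l\log\det D_l$ to both sides.
For the left side this follows from \eqref{eq:scale} and \eqref{eq:mean}, and
for the right side from a change of variable in \eqref{eq:G}. We may therefore
assume that the infimum is attained at $D=I$, so that $G(A,\tau)=\log\det(I+A)$.

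The operator $\rho=\Lambda(A)/\det(I+A)$ on $\Lambda(\CC^a)$ is positive
definite and has trace one. After division by $\det(I+A)^n$, the integrand of
$J_n(A)$ has modulus $|\tr\rho\Lambda(g)|^n$. If $g\neq I$, the unitary
$\Lambda(g)$ has the eigenvalue $1$ in degree zero and another eigenvalue in
degree one, so $|\tr\rho\Lambda(g)|<1$. By compactness, the complement of any
open neighborhood of $I$ contributes an exponentially small amount.

Near $I$ write $g=e^{i\theta}$ with $\theta$ Hermitian and block-diagonal, and put
\begin{equation*}
  \hat\theta=\frac{d}{dt}\Lambda(e^{t\theta})\Big|_{t=0}
  -\Bigl(\sum_l\tau_l\tr\theta_l\Bigr)I .
\end{equation*}
The normalized integrand equals $(\tr\rho e^{i\hat\theta})^n$. For real $t$,
$\log\tr\rho e^{t\hat\theta}$ is the objective of \eqref{eq:G} at
$D=e^{t\theta}$ minus its value at $D=I$. It is minimal at $t=0$, hence
$\tr\rho\hat\theta=0$. Consequently
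\begin{equation*}
  \tr\rho e^{i\hat\theta}=1-\tfrac12q(\theta)+O(\|\theta\|^3),
  \qquad q(\theta)=\tr\rho\hat\theta^2 .
\end{equation*}
The form $q$ is positive definite, since $\hat\theta=0$ in degrees zero and one
forces $\theta=0$. On a small ball the modulus of the normalized integrand is
thus at most $e^{-nq(\theta)/4}$, and the Haar measure has a positive continuous
density there. Substituting $\theta=\xi/\sqrt n$ and applying dominated
convergence yields
\begin{equation*}
  J_n(A)=(c+o(1))\,n^{-\frac12\sum_la_l^2}\det(I+A)^n
\end{equation*}
with a constant $c>0$. This proves the claim of Step 2. Since
$\min_{x>0}\{\log(1+x)-\tau_l\log x\}=h(\tau_l)$, we have
$G(I,\tau)=\sum_la_lh(\tau_l)$. So $\frac1n\log\E\Delta$ has the limit stated in
the lemma.

\emph{Step 3: concentration.}
Let $V_l$ consist of the first $k_l$ columns of a Haar unitary $U_l$, and let
$\psi=\ln\Delta(A,\Set{T})$. Let $\lambda$ and $\kappa\lambda$ be the extreme
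eigenvalues of $A$. All norms in this step are Hilbert--Schmidt norms. On
Hermitian matrices of size at most $an$ whose eigenvalues are at least
$\lambda$, the function $\ln\det$ has Lipschitz constant $\sqrt{an}/\lambda$. On
isometries, the map $V\mapsto V^*(A\otimes I_n)V$ has Lipschitz constant
$2\kappa\lambda$. Also $\|V-V'\|^2\leq a\sum_l\|U_l-U'_l\|^2$. Hence $\psi$ is
Lipschitz in $(U_l)_l$ with constant $\ell=2\kappa a\sqrt n$.

By \cite[Corollary 17]{MM}, an $\ell$-Lipschitz function of independent Haar
unitaries of size $n$ exceeds its mean by $t$ with probability at most
$\exp(-nt^2/12\ell^2)$. Therefore
\begin{equation*}
  \Pr\{|\psi-\E\psi|\geq t\}\leq2\exp\bigl(-t^2/48\kappa^2a^2\bigr)
\end{equation*}
for every $n$. It follows that $\ln\E e^\psi-\E\psi$ is bounded uniformly in
$n$, and that $(\psi-\ln\E\Delta)/n\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
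\emph{Achievability.}
Let $\epsilon>0$. Choose a rational $\tau$ in the open cube, close to a
maximizer in the definition of $\Gamma$. Apply Lemma \ref{lem:random} to each of
the finitely many matrices $A_\Omega$. Then replace $\Set{T}_s$ by $\CC^n$ and
$\Set{T}_d$ by $\{0\}$. This adds columns and rows to $H_\Omega(\Set{T})$ and
cannot decrease $\varphi_\Omega$. By \eqref{eq:schur} and the continuity of $G$
and $h$, with probability tending to one,
\begin{equation}\label{eq:good}
  \frac1n\min_\Omega\varphi_\Omega(\Set{T})\geq
  \Gamma-\sum_{l\in\Set{R}}a_lh(\tau_l)-\epsilon .
\end{equation}
Fix such subspaces and use \eqref{eq:nnc}. Since $h(\tau_l)+1-\tau_l\leq\log3$,
we obtain $C\geq\Gamma-a\log3-\epsilon$.

\emph{Converse.}
The network is memoryless from frame to frame, with inputs
$(\RV{X}_l,\RV{M}_l)$. The cut-set bound \cite{CT} gives for every $\Omega$
\begin{equation*}
  nB(R-\epsilon_B)\leq\sum_{b=1}^B
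  \I\bigl(\RV{X}_\Omega(b),\RV{M}_\Omega(b);\RV{Y}'_{\Omega^c}(b)\,\big|\,
  \RV{X}_{\Omega^c}(b),\RV{M}_{\Omega^c}(b)\bigr),
\end{equation*}
where $\epsilon_B\to0$. Omitting the frame index, each term is at most
$nN+\I(\RV{X}_\Omega;\RV{Y}'_{\Omega^c}|\RV{X}_{\Omega^c},\RV{M}_{\Set{R}})$.
Condition on a value of $\RV{M}_{\Set{R}}$. This fixes $\Set{T}$ and
$K=H_\Omega(\Set{T})$. Let $\Sigma$ be the conditional second-moment matrix of
the coordinates of $\RV{X}_\Omega$ in the transmit spaces. Let $\Sigma'$ arise
from $\Sigma$ by raising all eigenvalues below one to one. By the Gaussian
maximum-entropy bound, the conditional mutual information is at most
\begin{equation*}
  \log\det(I+K\Sigma K^*)\leq\log\det\Sigma'+\log\det(\Sigma'^{-1}+K^*K)
  \leq c_0\tr\Sigma+\varphi_\Omega(\Set{T}).
\end{equation*}
Here $c_0=(\log e)/e<0.531$, and we used $\log\max(1,x)\leq c_0x$. Averaging over
states and frames and using the energy constraint gives
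\begin{equation}\label{eq:conv}
  R-\epsilon_B\leq N+c_0a+\frac1{nB}\sum_{b=1}^B\E\,\varphi_\Omega(\Set{T}(b)).
\end{equation}
By Lemma \ref{lem:upper} and concavity, the last term is at most
$G(A_\Omega,\bar\tau)$, where
$\bar\tau_l=\frac1{nB}\sum_b\E\dim\Set{T}_l(b)$. The vector $\bar\tau$ does not
depend on $\Omega$. Hence
\begin{equation}\label{eq:upper}
  C\leq\Gamma+N+c_0a\leq\Gamma+1.54\,a<\Gamma+a\log3 ,
\end{equation}
which completes the proof.
\end{proof}

With $n=1$, and in the full-duplex case without states, the derivation of
\eqref{eq:conv} also gives the familiar bounds
\begin{equation}\label{eq:others}
  C_\com\leq\Gamma_\com+1.54\,a,\qquad
  C_\FD\leq\min_\Omega f_\Omega(\Omega\cap\Set{R})+c_0a .
\end{equation}

\subsection{Single-antenna relays}
For single-antenna relays, $\Gamma$ can be expressed through ordinary schedules.
We write $\mu\sim\tau$ if under $\mu$ each relay $l$ transmits with probability
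$\tau_l$.

\begin{corollary}[to Theorem \ref{thm:main}]\label{cor:single}
Let every relay have one antenna, with $a_s$ and $a_d$ arbitrary. Then
\begin{equation}\label{eq:gibbs}
  \Gamma=\max_{\tau\in[0,1]^N}\ \min_\Omega\ \max_{\mu\sim\tau}
  \bigl\{\E_\mu f_\Omega(\Set{S})+\mathrm{H}(\mu)\bigr\}.
\end{equation}
If the gains have rational real and imaginary parts, then $\Gamma$ and duty
cycles attaining it, both to within one bit, can be computed in time polynomial
in the length of the input.
\end{corollary}
\begin{proof}
For $\tau_s=1$ the block $D_s$ enters the objective of \eqref{eq:G} only through
$\log\det(D^{-1}+A_\Omega)$, so the objective is nonincreasing in $D_s$. For
$\tau_d=0$ it is nondecreasing in $D_d$. We may thus take $D_s=tI$ and $D_d=I/t$
with $t\to\infty$. Put $D_l=2^{y_l}$ for the relays and
$y(\Set{S})=\sum_{l\in\Set{S}}y_l$. Expanding $\det(I+DA_\Omega)$ in principal
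minors and using \eqref{eq:schur} with $n=1$ gives
\begin{equation}\label{eq:lse}
  G(A_\Omega,\tau)=\inf_{y\in\mathbb{R}^N}\Bigl\{
  \log\sum_{\Set{S}\subseteq\Set{R}}2^{f_\Omega(\Set{S})+y(\Set{S})}
  -\sum_{l\in\Set{R}}\tau_ly_l\Bigr\}.
\end{equation}
The logarithm equals
$\max_\mu\{\E_\mu[f_\Omega(\Set{S})+y(\Set{S})]+\mathrm{H}(\mu)\}$. The minimax
theorem lets us exchange $\inf_y$ and $\max_\mu$, and the infimum over $y$ then
enforces $\mu\sim\tau$. This proves \eqref{eq:gibbs}.

Let $F$ be an integer of polynomial magnitude with $f_\Omega(\Set{S})+N\leq F$
for all $\Omega$ and $\Set{S}$. Then $0\leq G\leq F$. By concavity, restricting
the duty cycles to $[\delta,1-\delta]$ with $\delta=1/(8F)$ costs at most
$2\delta F=1/4$ bit. For such $\tau$ the convex objective in \eqref{eq:lse} is at
least $\delta\|y\|_1$, as the term $\Set{S}=\{l:y_l>0\}$ shows. It is at most $F$
at $y=0$. So the minimizer satisfies $\|y\|_1\leq8F^2$, which also bounds the
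Lipschitz constant of $G$ in $\tau$. The sum over $\Set{S}$ equals
\begin{equation*}
  2^{y(\Set{R})}\det\bigl(\diag(0_{a_s\times a_s},2^{-y_1},\dots,2^{-y_N})
  +\tilde A_\Omega\bigr),
\end{equation*}
where $\tilde A_\Omega$ is $A_\Omega$ without the rows and columns of $d$. It can
thus be evaluated in polynomial time.

For fixed $\Set{T}$, the value $\varphi_\Omega(\Set{T})$ is the cut function of a
Gaussian network with independent inputs, which is submodular in $\Omega$
\cite{PE}. By Lemma \ref{lem:random} and continuity, $G(A_\Omega,\tau)$ is
submodular in $\Omega$ as well. Its minimum over $\Omega$ is therefore the
minimum of its convex Lov\'asz extension over $[0,1]^N$, and one value of this
extension needs $N+1$ values of $G$.

We are left with three nested problems, in $\tau$, in the variable of the
Lov\'asz extension, and in $y$. Each maximizes a concave or minimizes a convex
Lipschitz function over a box, and the function can be evaluated to any accuracy
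by the next level. The ellipsoid method \cite[Ch.~4]{GLS} solves such a problem
in oracle time polynomial in the dimension and in the logarithms of the box
size, the Lipschitz constant and the inverse accuracy.
\end{proof}

The term $\mathrm{H}(\mu)$ is at most $N$ bits. Apart from it, \eqref{eq:gibbs}
differs from \eqref{eq:gammacom} only in the order of $\min_\Omega$ and
$\max_{\mu\sim\tau}$. With common resources one schedule must serve all cuts.
With node-specific resources every cut performs as if the schedule had been
designed for it alone, and the cuts need only agree on the duty cycles.

\section{An alternating protocol for $N$ relays}\label{sec:alt}
\subsection{Half of the full-duplex capacity}
Two relays which transmit in turns, as in \cite[Section V]{RF}, use two
different lines in $\CC^2$. Each can hear the other, and together they cover both
dimensions. With common resources only two such lines are available, but $\CC^2$
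contains arbitrarily many distinct lines.

In the second protocol we therefore take $n=2$. Relay $l$ transmits on
$(1,z_l)/\sqrt2$ and listens on $(1,-z_l)/\sqrt2$. The phases $z_l$ are
independent and uniform on a fine grid on the unit circle. They form the
time-sharing variable of the noisy network code. Neither they nor the duty cycles
are adapted to the topology.

\begin{theorem}\label{thm:half}
In every network of Section \ref{sec:model} the alternating protocol achieves
every rate below $\frac12C_\FD-1.27\,a$.
\end{theorem}
\begin{proof}
Since $\varphi_\Omega$ is continuous in the phases, it suffices to analyze phases
which are uniform on the whole circle. We claim that for every cut and every
$\Set{S}\subseteq\Set{R}$
\begin{equation}\label{eq:two}
  \E\,\varphi_\Omega(\Set{T})\geq
  f_\Omega(\Set{S})+f_\Omega(\Set{R}\setminus\Set{S})-a_{\Set{R}} .
\end{equation}
In the definition of $\Delta$, replace each $V_l$ with $l\in\Set{R}$ by an
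arbitrary nonzero vector $v_l\in\CC^2$. Let $\psi(v)$ be the logarithm of the
resulting determinant for $A=A_\Omega$. By the Cauchy--Binet formula this
determinant is a sum of squared moduli of polynomials in $v$. Hence $\psi$ is
subharmonic in each coordinate.

Keep all vectors but $v_l$ fixed. The mean of $\psi$ over $v_l=(1,z)$ with
$|z|=1$ is at least its value at $v_l=(1,0)$. Multiplying $v_l$ by a phase does
not change $\psi$. So the same mean equals the mean over $v_l=(\bar z,1)$, and it
is also at least the value at $(0,1)$. Apply this to one relay after the other,
choosing $(1,0)$ for $l\in\Set{S}$ and $(0,1)$ otherwise. The final vectors
describe state $\Set{S}$ in the first channel use and state
$\Set{R}\setminus\Set{S}$ in the second. Thus
$\E\psi\geq f_\Omega(\Set{S})+f_\Omega(\Set{R}\setminus\Set{S})$. Normalizing the
vectors $(1,z_l)$ gives $\varphi_\Omega=\psi-a_{\Set{R}}$, which proves
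\eqref{eq:two}.

By \eqref{eq:nnc} and \eqref{eq:two} the protocol achieves every rate below
\begin{equation}\label{eq:altrate}
  \frac12\min_\Omega\max_{\Set{S}}
  \bigl\{f_\Omega(\Set{S})+f_\Omega(\Set{R}\setminus\Set{S})\bigr\}
  -a_{\Set{R}}-a_d .
\end{equation}
Take $\Set{S}=\Omega\cap\Set{R}$ and use $f_\Omega\geq0$, \eqref{eq:others} and
$1+c_0/2<1.27$.
\end{proof}

\subsection{Degrees of freedom}
Now multiply all gains by $\sqrt P$ and let $P\to\infty$. Then
$f_\Omega(\Set{S})=r_\Omega(\Set{S})\log P+O(1)$, where $r_\Omega(\Set{S})$ is
the rank of the channel from the transmitting nodes of $\Omega$ to the listening
nodes of $\Omega^c$. For single-antenna relays, frames of length two are optimal
in this limit. The gains need not be generic.

\begin{theorem}\label{thm:dof}
Let every relay have one antenna, with $a_s$ and $a_d$ arbitrary. Then
\begin{equation*}
  \lim_{P\to\infty}\frac{C}{\log P}=
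  \min\Bigl\{\rank H_{\Set{A}\to\Set{B}}+\frac{|\Set{K}|}2\Bigr\},
\end{equation*}
where the minimum is over all partitions $(\Set{A},\Set{K},\Set{B})$ of the nodes
with $s\in\Set{A}$, $d\in\Set{B}$ and $\Set{K}$ possibly empty. The alternating
protocol attains this limit.
\end{theorem}
\begin{proof}
Fix a partition and let $r=\rank H_{\Set{A}\to\Set{B}}$. Then
$r_{\Set{A}\cup\Set{K}}(\Set{S})\leq r+|\Set{K}\cap\Set{S}|$ and
$r_{\Set{A}}(\Set{S})\leq r+|\Set{K}\setminus\Set{S}|$. The expectations of the
right sides depend only on $\tau$ and add up to $2r+|\Set{K}|$. The upper bound
follows from \eqref{eq:gibbs} and Theorem \ref{thm:main}.

For the lower bound fix a cut $\Omega$. By \eqref{eq:altrate} it suffices to find
$\Set{S},\Set{K}\subseteq\Set{R}$ with
\begin{equation}\label{eq:goal}
  r_\Omega(\Set{S})+r_\Omega(\Set{R}\setminus\Set{S})\geq
  2\rank H_{\Omega\setminus\Set{K}\to\Omega^c\setminus\Set{K}}+|\Set{K}| .
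\end{equation}
Let $\Set{E}_1$ and $\Set{E}_2$ be the antennas in $\Omega$ and in $\Omega^c$.
Identify them with the rows of the identity matrix and of $H_\Omega$,
respectively. A set $\Set{J}$ of rows has rank
\begin{equation}\label{eq:rank}
  \varrho(\Set{J})=|\Set{J}\cap\Set{E}_1|
  +\rank H_{\Set{E}_1\setminus\Set{J}\to\Set{E}_2\cap\Set{J}} .
\end{equation}
Take two copies of every row. By the matroid union theorem \cite{Oxley}, the
unions of two linearly independent sets are the independent sets of a matroid, in
which a set $\Set{F}$ has rank
$\min_{\Set{J}\subseteq\Set{F}}\{2\varrho(\Set{J})+|\Set{F}\setminus\Set{J}|\}$.
The two copies of $\Set{E}_1$ form a basis of this matroid.

Let $\Set{F}$ contain one copy of each relay and both copies of each destination
antenna. Extend the relays of $\Omega$ to a maximal independent subset of
$\Set{F}$ in the union matroid. Extend this further to a basis by adding copies
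of elements of $\Set{E}_1$. The result is a disjoint union of two bases
$\Set{J}_1,\Set{J}_2$ of the row space. By \eqref{eq:rank}, the channel from
$\Set{E}_1\setminus\Set{J}_k$ to $\Set{E}_2\cap\Set{J}_k$ has rank
$|\Set{E}_2\cap\Set{J}_k|$ for $k=1,2$.

Each relay of $\Omega$ occurs in at least one of the two bases, and each relay of
$\Omega^c$ in at most one. So no relay takes part in both of these channels. We
can thus choose $\Set{S}$ such that the first channel is available in state
$\Set{S}$ and the second in state $\Set{R}\setminus\Set{S}$. For a minimizing
$\Set{J}\subseteq\Set{F}$ we obtain
\begin{equation*}
  r_\Omega(\Set{S})+r_\Omega(\Set{R}\setminus\Set{S})\geq
  |\Set{E}_2\cap\Set{J}_1|+|\Set{E}_2\cap\Set{J}_2|
  =2\varrho(\Set{J})+|\Set{F}\setminus\Set{J}|-|\Omega\cap\Set{R}| .
\end{equation*}
Adding the missing copies of a destination antenna to $\Set{J}$ does not increase
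the right side, so we may assume that $\Set{J}$ contains all of them. Let
$\Set{K}$ consist of the relays of $\Omega$ in $\Set{J}$ and the relays of
$\Omega^c$ outside $\Set{J}$. By \eqref{eq:rank} the right side is then that of
\eqref{eq:goal}.
\end{proof}

In particular, by Menger's theorem, a network of single-antenna nodes has one
full degree of freedom exactly if it contains a direct link or two paths from $s$
to $d$ without a common relay. The next example shows that this fails with common
resources.

\subsection{Mixed time and frequency division for three relays}\label{sec:example}
Consider single-antenna nodes and the two paths $s\to1\to d$ and
$s\to2\to3\to d$. All five links have gain $\sqrt P$, and there are no other
links. Take $n=2$. Relays $1$ and $2$ use time division and transmit on $(1,0)$
and $(0,1)$, respectively. Relay $3$ uses the two-point Fourier basis: it
transmits on $(1,1)/\sqrt2$ and listens on $(1,-1)/\sqrt2$.

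All relays decode and forward, each with one symbol of energy $2$ per frame. The
source sends one stream in each channel use, so relays $1$ and $2$ receive their
streams at SNR $P$. Relay $3$ receives relay $2$ at SNR $P$. In the second channel
use the destination hears only relay $3$, again at SNR $P$. It decodes this
stream, removes it from the first channel use, and decodes relay $1$. Hence
\begin{equation*}
  C\geq\log(1+P).
\end{equation*}

Now consider common resources and any state. Let $\alpha$ be the indicator that
$1$ or $2$ listens, $\beta$ the indicator that $1$ or $3$ transmits, and $\gamma$
the indicator that $2$ transmits while $3$ listens. If $\gamma=1$, then
$\alpha+\beta=1$. Therefore
\begin{equation*}
  2r_{\{s\}}+2r_{\{s,1,2,3\}}+r_{\{s,2\}}+r_{\{s,1,2\}}
  =2(\alpha+\beta+\gamma)+1\leq5,
\end{equation*}
and \eqref{eq:others} gives
\begin{equation*}
  C_\com\leq\tfrac56\log P+O(1).
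\end{equation*}
A loss of this kind for two paths of different parity is known from \cite{SBK}.
The example shows that it is caused by the common resources, and that the
orthogonality constraint alone does not force it.

\section{A comparison with common resources}\label{sec:compare}
We finally determine how large the gain can be. To bound it, we round the
subspaces to a schedule. Each $\Set{T}_l$ in turn is replaced by $\CC^n$ or by
$\{0\}$, following the double greedy method of Buchbinder \textit{et al.}
\cite{BFNS} for submodular maximization. The resulting factor parallels the
factor two between commutative and non-commutative rank \cite{FR}. The matching
example rests on the fact that a directed cut of an acyclic graph may be limited
to little more than a quarter of the edges \cite{ABGLS}.

\begin{theorem}\label{thm:factor}
Every network of Section \ref{sec:model} satisfies
\begin{equation*}
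  C_\com\leq C\leq2C_\com+5a,
\end{equation*}
and $C\leq C_\com+4a$ if $N\leq2$. Conversely, for every $\epsilon>0$ there is a
network of multi-antenna nodes, with all gains in $\{0,\sqrt P\}$, for which
$C\to\infty$ and $C\geq(2-\epsilon)C_\com$ as $P\to\infty$.
\end{theorem}
\begin{proof}
\emph{Rounding one relay.}
Let $\Set{S}^-\subseteq\Set{S}^+\subseteq\Set{R}$. Suppose that
$\Set{T}_j=\CC^n$ for $j\in\Set{S}^-$ and $\Set{T}_j=\{0\}$ for
$j\in\Set{R}\setminus\Set{S}^+$. Let $l\in\Set{S}^+\setminus\Set{S}^-$ have duty
cycle $\tau_l$, and put
\begin{equation*}
  \alpha_\Omega=f_\Omega(\Set{S}^-\cup\{l\})-f_\Omega(\Set{S}^-),\qquad
  \beta_\Omega=f_\Omega(\Set{S}^+\setminus\{l\})-f_\Omega(\Set{S}^+).
\end{equation*}
We claim that
\begin{itemize}
\item[(i)] replacing $\Set{T}_l$ by $\{0\}$ lowers $\varphi_\Omega/n$ by at most
  $\tau_l\alpha_\Omega$,
\item[(ii)] replacing $\Set{T}_l$ by $\CC^n$ lowers $\varphi_\Omega/n$ by at most
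  $(1-\tau_l)\beta_\Omega$,
\item[(iii)] $\alpha_\Omega+\beta_\Omega\geq0$.
\end{itemize}
Let $(\RV{W}_j)_j$ be Gaussian with covariance $A_\Omega\otimes I_n$. Let
$\RV{W}'_j$ and $\RV{W}''_j$ be the coordinates of $\RV{W}_j$ along $\Set{T}_j$
and $\Set{T}_j^\perp$. Write $\eta$ for the log-determinant of a covariance or of
a conditional covariance. Like differential entropy, $\eta$ obeys the chain rule
and does not increase under conditioning. By \eqref{eq:schur},
$\varphi_\Omega=\eta((\RV{W}'_j)_j)$.

For $l\notin\Set{S}$, the conditional covariance of $\RV{W}_l$ given
$\RV{W}_{\{s\}\cup\Set{S}}$ has the form $K\otimes I_n$ with
$\log\det K=f_\Omega(\Set{S}\cup\{l\})-f_\Omega(\Set{S})$. This difference is
nonincreasing in $\Set{S}$, which gives (iii). Under the same conditioning,
$\RV{W}'_l$ and $\RV{W}''_l$ are independent. Hence the decrease in (i) is
\begin{equation*}
  \eta\bigl(\RV{W}'_l\,\big|\,(\RV{W}'_j)_{j\neq l}\bigr)\leq
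  \eta\bigl(\RV{W}'_l\,\big|\,\RV{W}_{\{s\}\cup\Set{S}^-}\bigr)
  =n\tau_l\alpha_\Omega ,
\end{equation*}
and the increase in (ii) is
\begin{equation*}
  \eta\bigl(\RV{W}''_l\,\big|\,(\RV{W}'_j)_j\bigr)\geq
  \eta\bigl(\RV{W}''_l\,\big|\,\RV{W}'_l,
  \RV{W}_{\{s\}\cup\Set{S}^+\setminus\{l\}}\bigr)
  =-n(1-\tau_l)\beta_\Omega .
\end{equation*}

\emph{Rounding all relays.}
Fix a probability distribution on the cuts. Let $f$, $\Phi$, $\alpha$ and $\beta$
be the averages of $f_\Omega$, $\varphi_\Omega/n$, $\alpha_\Omega$ and
$\beta_\Omega$. Start with subspaces satisfying \eqref{eq:good}, with
$\Set{S}^-=\emptyset$ and with $\Set{S}^+=\Set{R}$. Consider
\begin{equation*}
  \Psi=f(\Set{S}^-)+f(\Set{S}^+)+2\Phi .
\end{equation*}
For $l=1,\dots,N$ there are two options. Setting $\Set{T}_l=\CC^n$ and adding $l$
to $\Set{S}^-$ changes $\Psi$ by at least $\alpha-2(1-\tau_l)\beta$. Setting
$\Set{T}_l=\{0\}$ and removing $l$ from $\Set{S}^+$ changes it by at least
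$\beta-2\tau_l\alpha$. One of these numbers is nonnegative. If $\alpha\leq0$ or
$\beta\leq0$, this follows from (iii). Otherwise, two negative values would imply
$\alpha\beta<4\tau_l(1-\tau_l)\alpha\beta\leq\alpha\beta$.

We always take an option which does not decrease $\Psi$. At the end
$\Set{S}^-=\Set{S}^+=\Set{S}$ and $\Psi=4f(\Set{S})$, while initially
$\Psi\geq2(\Gamma-a-\epsilon)$. So for every distribution on the cuts there is a
state with $f(\Set{S})\geq(\Gamma-a-\epsilon)/2$. The minimax theorem gives
$\Gamma_\com\geq(\Gamma-a)/2$. With \eqref{eq:upper} and
$C_\com\geq\Gamma_\com-a$ we obtain $C\leq2C_\com+4.54\,a$. The inequality
$C_\com\leq C$ holds by definition.

\emph{At most two relays.}
Start again from \eqref{eq:good}. If $\sum_{l\in\Set{R}}\tau_l\leq1$, apply (i)
with $\Set{S}^-=\emptyset$ to each relay. This gives
\begin{equation*}
  \varphi_\Omega/n\leq f_\Omega(\emptyset)
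  +\sum_{l\in\Set{R}}\tau_l\bigl(f_\Omega(\{l\})-f_\Omega(\emptyset)\bigr).
\end{equation*}
Otherwise $\sum_{l\in\Set{R}}(1-\tau_l)\leq1$, and (ii) with $\Set{S}^+=\Set{R}$
gives
\begin{equation*}
  \varphi_\Omega/n\leq f_\Omega(\Set{R})+\sum_{l\in\Set{R}}(1-\tau_l)
  \bigl(f_\Omega(\Set{R}\setminus\{l\})-f_\Omega(\Set{R})\bigr).
\end{equation*}
In both cases the right side is $\E_\mu f_\Omega$ for a schedule $\mu$ which does
not depend on $\Omega$. Hence $\Gamma_\com\geq\Gamma-a$ and
$C\leq C_\com+3.54\,a$.

\emph{Sharpness.}
Let $N\geq w\geq2$. Let all integers $i\leq0$ stand for the source and all
integers $j>N$ for the destination. For each pair with $i\leq N$, $j\geq1$ and
$k=j-i\in[1;w-1]$, place $c_k=w!\,(w-k)/k$ links of gain $\sqrt P$ from $i$ to
$j$. Each link has its own pair of antennas, so the rank of a cut is the number
of links leaving it. The arithmetic progressions of difference $k$ give $kc_k$
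link-disjoint paths from $s$ to $d$. Every cut thus has rank at least
$\sum_kkc_k=w!\,w(w-1)/2$. By \eqref{eq:altrate},
\begin{equation}\label{eq:sharp}
  C\geq w!\,\frac{w(w-1)}4\log P-O(1).
\end{equation}

Fix a state $\Set{S}$. Let $m_k$ count the pairs of relays $(i,i+k)$ in which $i$
transmits and $i+k$ listens. Let $m'_k$ count the pairs with the opposite states.
Along each of the $k$ progressions the two kinds of pairs alternate, so
$m_k\leq m'_k+k$. A pair at distance $k$ lies in $w-k$ intervals of $w$
consecutive integers. There are $N+w-1$ such intervals which meet $\Set{R}$, and
each contains at most $w^2/4$ pairs of relays in different states. Hence
\begin{equation*}
  \sum_k(w-k)(m_k+m'_k)\leq(N+w-1)\frac{w^2}4 .
\end{equation*}
A link of length $k$ leaves at most $k$ of the cuts $[0;t]$ with $t\in[0;N]$. The
number of links at the source and the destination is bounded in terms of $w$.
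Therefore
\begin{equation*}
  \sum_{t=0}^Nr_{[0;t]}(\Set{S})\leq w!\sum_k(w-k)m_k+O_w(1)
  \leq w!\,\frac{w^2}8N+O_w(1).
\end{equation*}
Averaging these $N+1$ cuts in \eqref{eq:gammacom} and using \eqref{eq:others}
gives
\begin{equation*}
  \limsup_{P\to\infty}\frac{C_\com}{\log P}\leq w!\,\frac{w^2}8+O_w(1/N).
\end{equation*}
The coefficient of $\log P$ in \eqref{eq:sharp}, divided by this bound, tends to
$2(w-1)/w$ as $N\to\infty$. It remains to choose first $w$ and then $N$ large
enough.
\end{proof}

For two relays, the case of the alternating protocol in \cite{RF}, common
resources thus lose at most a constant. By Section \ref{sec:example}, three is the
smallest number of relays for which they can lose degrees of freedom.

\section{Summary and outlook}
We determined, to within $\log3$ bits per antenna, the capacity of Gaussian
unicast networks with constant flat gains in which each half-duplex relay uses
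its own fixed resources. Independent random subspaces attain the approximation,
so only the duty cycles need to be optimized. Up to constants, this capacity is
at least half of the full-duplex capacity and at most twice the usual half-duplex
capacity.

Several questions remain. We proved the sharpness of the factor two only with
multi-antenna relays; our single-antenna example gives $6/5$. The polynomial-time
algorithm and the formula for the degrees of freedom were proved only for
single-antenna relays. Our proof of Theorem \ref{thm:main} uses frames whose
length depends on the gains, and it would be useful to know how short they can
be. Finally, an implementation must separate the two subspaces of a relay ahead
of any nonlinear stage of its receiver, which asks for structured bases in place
of random ones.

\end{document}
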